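# Tight Convergence Rates for Primal-Dual Pricing and Routing on a Network

Claude

*Autonomous unpublished manuscript*

We study the primal-dual algorithm of Bumpensanti, Savelsbergh and Wang for integrated pricing and routing. For strongly concave revenues, they bound its squared demand error after $T$ iterations by $O(\log T/T)$. Under the same assumption, we show that the error is $O((\log T/T)^2)$ on every fixed network. Apart from the usual gradient and concavity parameters, the constant depends only on the topology. Two families of instances limit further improvement. (1) With two origin-destination pairs, linear demand and integer data of at most 100, the new rate is attained, and the squared error is still $\Omega(1/T)$ at a horizon exponential in the number of arcs. (2) With $n$ origin-destination pairs that share an origin and a concavity parameter, the best constant in the last-iterate bound is $n^{(1/2+o(1))n}$. We also show that the other two rates proved by those authors cannot be improved.

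*Key words:* network, pricing, multicommodity flow, subgradient method, lower bounds

## 1. Introduction

A carrier that sets prices on a capacitated network must anticipate the cost of routing the demand it attracts. Bumpensanti, Savelsbergh and Wang, henceforth BSW, give two algorithms for this problem. Each solves one minimum cost multicommodity flow (MCMCF) problem per iteration. Their Frank-Wolfe algorithm has profit gap $O(1/T)$ for smooth concave revenues. Their primal-dual (PD) algorithm allows kinks and, for strongly concave revenues, has average regret and squared demand error $O(\log T/T)$.

The demand error matters because demands determine the prices that the carrier posts. General subgradient theory removes the logarithm from this bound, but makes no use of the network. We ask how much the network adds.

We first show that it doubles the exponent. On every fixed network, the last iterate of the unmodified PD algorithm is within $O(1/T)$ of the optimal demand, and the averaged output has squared error $O((\log T/T)^2)$. Neither smoothness nor nondegeneracy is required. Given the gradient and concavity parameters, one constant serves for all costs, capacities and revenue functions.

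We then show how long this rate can take to appear. We construct a network with two origin-destination (OD) pairs, $17\ell$ arcs and small integer data on which the squared error is $\Omega(1/T)$ at $T=4^\ell$. For two OD pairs with equal concavity parameters, this determines the worst-case error as a function of both horizon and network size, up to a constant factor in the error and in the number of arcs. In particular, $\Theta(\log T)$ arcs are necessary and sufficient for the slow rate.

The example needs two origins. With one origin, our constant does not depend on the size of the network. A second construction shows that our bound on its growth with the number of destinations has the right exponent.

Section 2 discusses related work and Section 3 recalls the model. Section 4 states the upper bound, Section 5 presents the lower bounds, and Section 6 concludes. Proofs are in the appendix.

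## 2. Literature Review

PD is a projected subgradient method for a strongly convex function. For such methods, Rakhlin et al. (2012) bound the squared distance to the optimum by $O(1/T)$. The standard lower bounds on the objective gap use a dimension that grows linearly with $T$ (Bubeck 2015, Harvey et al. 2019).

When demand is linear, PD is equivalent to a Frank-Wolfe method on a dual polytope (Bach 2015), and the closest results concern that setting. Gelfand et al. (2010) obtain an $O(1/T)$ distance bound for herding from the perceptron cycling theorem of Block and Levin (1970). We use their device of multiplying the error by the iteration count. Harks (2026) extends the rate to continuously differentiable, strongly monotone operators on polytopes, with an instance-dependent constant. Harks and Prochno (2026) show that the constant is unbounded over flat triangles specified to high precision, and polynomial after Gaussian perturbation of the generating points. Our upper bound allows arbitrary strongly concave revenues and is uniform in the network data. Our first lower bound shows that bounded integer data do not prevent an exponential constant.

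Czerwiński et al. (2026) prove a quantitative cycling theorem by building a convex set from the subspaces spanned by the step directions. Our Lemma 2 is a lattice variant of their result and follows that idea. For 0/1 directions it gives radius $(3\sqrt n)^n$, where their bound is $n^{n^2/2+o(n^2)}$. Their lower bound alternates between two nearly parallel vectors, and the same mechanism drives our Theorem 2.

We also use the conformal decomposition of Rockafellar (1969), which underlies the proximity theorems of Cook et al. (1986) and Hochbaum and Shanthikumar (1990). Cole et al. (2023) use it to analyze a first-order method for linear programs. Itai (1978) showed that two-commodity flows can encode linear programs; our first network is a direct construction in that spirit. Our second combines the ill-conditioned matrices of Alon and Vu (1997) with the classical perceptron counting argument.

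## 3. Problem Description

The network is a directed graph $(\mathcal N,\mathcal E)$ with arc costs $c_e\ge0$ and capacities $k_e>0$. Parallel arcs are allowed, since they can be subdivided. There are $n$ OD pairs, and each may use any path.

Pair $j$ has a $\mu_j$-strongly concave revenue function $r_j$ on $[0,\infty)$, with $0\le r_j'(0)<\infty$. As in BSW, it also has its own uncapacitated dummy arc of cost $r_j'(0)$. Let $C(z)$ be the minimum cost of routing the demand vector $z$. The problem is

$$\max_{z\ge0}\ F(z):=\sum_j r_j(z_j)-C(z).\tag{1}$$

Its unique solution $z^*$ uses no dummy arc. Let $M=\operatorname{diag}(\mu_j)$ and $[x]^+=\max(x,0)$.

**Algorithm 1** The PD algorithm of BSW.

> **Input:** $z_0=0$, $y_0=0$ and $T$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Let $\sigma_{j,t}$ be the length of a shortest path for pair $j$ under arc lengths $c_e+y_{e,t}$.
> 2. Choose supergradients $s_{j,t}\in\partial r_j(z_{j,t})$, taking $r_j'(0)$ at zero. Set $g_t=\sigma_t-s_t$.
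> 3. Set $z_{t+1}=[z_t-M^{-1}g_t/(t+1)]^+$.
> 4. Solve the MCMCF problem for $z_{t+1}$. Let $y_{t+1}$ be any optimal capacity multipliers.
>
> **Output:** $\bar z_T=\frac1T\sum_{t=1}^T z_t$.

By complementary slackness, the average regret bounded by BSW equals $\frac1T\sum_{t=1}^T(F(z^*)-F(z_t))$.

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_\mu=\|M^{1/2}u\|$, and $\kappa=\max_j\mu_j/\min_j\mu_j$. The analysis of BSW uses a bound on the subgradients. We express it as $\|M^{-1/2}g_t\|\le G$ for all $t$, where $G>0$.

## 4. Convergence Rates

Let $\Gamma$ be the largest absolute subdeterminant of the constraint matrix of the arc-based MCMCF formulation. It depends only on the graph and the OD pairs. Appendix A shows that $\Gamma=1$ when all pairs share an origin, and that $\Gamma\le 2^{O(m)}$ for two pairs and $m$ arcs.

Define

$$\psi(T,K)=\frac1T\int_0^T\min\Big\{\frac1{\sqrt t},\frac Kt\Big\}\,dt=\begin{cases}\dfrac{2}{\sqrt T},&T\le K^2,\\[2mm]\dfrac KT\Big(2+\ln\dfrac T{K^2}\Big),&T\ge K^2.\end{cases}$$

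**Theorem 1.** *Suppose that the revenue functions are strongly concave, and let $K=(3\Gamma\sqrt{\kappa n})^n$. Every run of Algorithm 1 satisfies, for all $T\ge1$,*

$$\|z_T-z^*\|_\mu\le G\min\Big\{\frac1{\sqrt T},\frac KT\Big\},\qquad \|\bar z_T-z^*\|_\mu\le G\,\psi(T,K),\qquad F(z^*)-F(z_T)\le\frac{KG^2}T.$$

The proof is in Appendix B.1. Subgradients can point in infinitely many directions, so a cycling theorem does not apply to them directly. We show that each step splits into short integer vectors, none of which points away from $z^*$. These vectors come from a finite set determined by the topology.

For example, two OD pairs with a common origin and $\kappa=1$ have $K=18$, however large the network is.

## 5. Lower Bounds

### 5.1. Two OD Pairs

Fix $\ell\ge2$. In instance $I_\ell$, both pairs $(o_1,d_1)$ and $(o_2,d_2)$ have demand $91-p$ at price $p$. Thus $r_j(z)=91z-z^2$ and $\mu_j=2$.

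The network consists of gates and connectors. A *gate* is an entrance node joined to an exit node by one or more parallel arcs. The gates, in order, are

$$H,\ Z_0,\ X_1,Y_1,Z_1,\ \dots,\ X_{\ell-1},Y_{\ell-1},Z_{\ell-1},\ X_\ell,Y_\ell.$$

**Table 1** The arcs inside each gate.

| Gate | Arcs, as (cost, capacity) |
|---|---|
| $H$ | $(0,1),\ (1,83),\ (10,100)$ |
| $Z_0$ | $(0,63),\ (3,100)$ |
| $X_i,Y_i,Z_i$ for $1\le i<\ell$ | $(0,35)$ |
| $X_\ell,Y_\ell$ | $(0,42)$ |

Group the gates into blocks $\mathcal B_{-1}=\{H\}$, $\mathcal B_0=\{Z_0\}$, $\mathcal B_i=\{X_i,Y_i,Z_i\}$ for $1\le i<\ell$, and $\mathcal B_\ell=\{X_\ell,Y_\ell\}$.

A *connector* is an arc of cost 0 and capacity 100. It leaves a gate at its exit and enters a gate at its entrance.

- The forward connectors are $o_1\to H$, $H\to Z_0$, $H\to X_1$, $Z_{\ell-1}\to d_1$, $Y_\ell\to d_1$, and $X_i\to Y_i$ for all $i$. In addition, for $1\le i<\ell$, each of $Z_{i-1},Y_i$ is joined to each of $Z_i,X_{i+1}$.
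- The backward connectors join $o_2$ to both gates of $\mathcal B_\ell$, each gate of $\mathcal B_i$ to each gate of $\mathcal B_{i-1}$ for $0\le i\le\ell$, and $H$ to $d_2$.

Both pairs may use every arc. There are $17\ell$ arcs, not counting the dummy arcs.

**Theorem 2.** *On $I_\ell$ we may take $G=91$. Whichever optimal multipliers are returned, Algorithm 1 satisfies*

(a) $\|z_T-z^*\|\ge\frac16\min\{2^{-\ell},2^\ell/T\}$ *for* $T\ge2$;

(b) $\|\bar z_T-z^*\|\ge\frac1{26}\psi(T,2^\ell)$ *for* $T\ge4^\ell$;

(c) $\frac1T\sum_{t=1}^T(F(z^*)-F(z_t))\ge4\ln(T/2)/T$ *for* $T\ge2$.

Appendix B.2 gives the proof. The two pairs cross the blocks in opposite directions, and each block halves the effect of a change in flow. As a result, $C$ has two kinks that meet at an angle of order $2^{-\ell}$. The iterates oscillate across one kink, and the other turns this oscillation into a lasting bias toward pair 1.

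At $T=4^\ell$, part (b) gives $\|\bar z_T-z^*\|\ge1/(13\sqrt T)$. Reweighting the output does not help: the proof shows that every convex combination of $z_2,\dots,z_T$ has error at least $1/(6\sqrt T)$. Part (c) shows that the regret rate of BSW is tight on a single instance.

**Corollary 1.** *Let $E(T,m)$ be the supremum of $\|\bar z_T-z^*\|_\mu/G$ over runs of Algorithm 1 on instances with two OD pairs, $\kappa=1$ and at most $m$ arcs. There are absolute constants $c_1,c_2>0$ such that, for $m\ge34$ and $T\ge16$,*

$$c_1\,\psi\big(T,2^{\lfloor m/17\rfloor}\big)\le E(T,m)\le\psi\big(T,2^{c_2m}\big).$$

The worst-case squared error in this class is therefore of order $1/T$ for the first $2^{\Theta(m)}$ iterations.

### 5.2. A Single Origin

Let $K_n$ be the least constant such that $\|z_T-z^*\|_\mu\le K_nG/T$ for all $T$ and all runs on single-origin instances with $n$ OD pairs and $\kappa=1$. Theorem 1 gives $K_n\le(3\sqrt n)^n$. Since the constraint matrix is totally unimodular, one might expect a polynomial bound. There is none.

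**Theorem 3.** *We have $K_n=n^{(1/2+o(1))n}$. The lower bound holds for every choice of optimal multipliers, on instances with linear demand, $n+3$ nodes and finitely many parallel arcs.*

In these instances each shipment travels either directly or through one hub. Small surcharges on the arcs act at widely separated time scales, and each enforces one row of an ill-conditioned 0/1 system. The number of arcs and the horizon are very large, and we do not optimize them. The proof is in Appendix B.3.

### 5.3. The Frank-Wolfe Algorithm

The Frank-Wolfe algorithm of BSW starts from zero flow. At iteration $t\ge0$, it moves a fraction $2/(t+2)$ of the way toward a feasible flow that maximizes the linearized profit. Its profit guarantee has no improvement that is uniform over the data of a fixed topology.

**Proposition 1.** *Fix $T\ge1$. Consider one OD pair with $r(z)=z-z^2/2$, served by two parallel arcs of capacity 1 and costs $0$ and $1/(T+2)$. After $T$ Frank-Wolfe iterations, the profit gap is at least $1/(3(T+2))$.*

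The proof is in Appendix B.4.

## 6. Final Remarks

Of the three rates proved by BSW, the Frank-Wolfe rate and the PD regret rate are tight. The squared demand error of PD improves to $O((\log T/T)^2)$ on every fixed network, and this order is attained. Over all networks it improves only to $O(1/T)$, even with two OD pairs and $O(\log T)$ arcs.

Our lower bounds concern these algorithms with their prescribed step sizes. They do not apply to every method that calls an MCMCF solver. We also leave open the joint dependence on $n$ and $\Gamma$. Theorems 2 and 3 show that each must appear in $K$, but not that the factor $\Gamma^n$ is needed.

## Appendix

### A. Arc-based Formulation

To keep dummy arcs private, give each OD pair a new destination node. It is entered only by the pair's dummy arc and by a free uncapacitated arc from the old destination. We count these additions in $\mathcal N$ and $\mathcal E$.

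Suppose there are $q$ origins, and use one vector of arc flows per origin. For each origin $o$ and node $i\ne o$, the net inflow equals $z_j$ if $(o,i)$ is pair $j$, and zero otherwise. On each capacitated arc, total flow plus a slack equals $k_e$. This gives

$$C(z)=\min\{c^\top x: Ax=b(z),\ x\ge0\},\tag{2}$$

where $n$ coordinates of $b(z)$ are the demands and the others are constant. We call these $n$ rows the *demand rows*.

Recall that $\Gamma$ is the largest absolute subdeterminant of $A$. Each column has at most three nonzero entries, all $\pm1$. Hadamard's inequality gives $\Gamma\le3^{(q|\mathcal N|+|\mathcal E|)/2}$, and isolated nodes can be deleted. When $q=1$, the matrix arises from a reduced incidence matrix by appending unit rows and columns, so $\Gamma=1$.

The vector $\sigma_t$ is the restriction to the demand rows of an optimal dual solution of (2) at $z_t$. To see this, assign $-y_{e,t}$ to each capacity row. Assign to row $(o,i)$ the distance from $o$ to $i$ under $c+y_t$, or a large constant if $i$ is unreachable. This solution is feasible, and its value $\sigma_t^\top z_t-k^\top y_t$ equals $C(z_t)$ because $y_t$ is optimal. In particular, $\sigma_t\in\partial C(z_t)$.

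### B. Proofs of Theorems

#### B.1. Proof of Theorem 1

Let $u_t=z_t-z^*$. Call $\alpha\in\mathbb Z^n$ *admissible* at iteration $t$ if $\|\alpha\|_\infty\le\Gamma$ and $\alpha^\top u_t\ge0$.

By the optimality conditions for (1), some optimal dual solution of (2) at $z^*$ has a restriction $\sigma^*$ with $\sigma_j^*\in\partial r_j(z_j^*)$ for all $j$. Here superdifferentials are relative to $[0,\infty)$. Write

$$g_t-Mu_t=(\sigma_t-\sigma^*)+(\sigma^*-s_t-Mu_t).\tag{3}$$

By Lemma 1, the first term is a nonnegative combination of admissible vectors. Strong concavity gives $(\sigma^*_j-s_{j,t}-\mu_ju_{j,t})u_{j,t}\ge0$ for each $j$. Hence the second term is a nonnegative combination of admissible signed unit vectors. In particular, $g_t^\top u_t\ge\|u_t\|_\mu^2$.

Define

$$w_t=\frac{t}{G}M^{1/2}u_t,\qquad h_t=\frac1G M^{-1/2}(g_t-Mu_t).$$

Then $w_0=0$ and $h_t^\top w_t\ge0$. Also $\|h_t\|\le1$, because

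$$G^2\|h_t\|^2=\|M^{-1/2}g_t\|^2-2g_t^\top u_t+\|u_t\|_\mu^2\le G^2.$$

Without the truncation $[\cdot]^+$, step 3 would give $w_{t+1}=w_t-h_t$. Since $z^*\ge0$, the truncation only moves coordinates of $w_t-h_t$ toward zero, without crossing it. Thus $\|w_{t+1}\|^2\le\|w_t\|^2+1$, and $\|w_t\|\le\sqrt t$.

Now apply Lemma 2 with $\Lambda=M^{-1/2}\mathbb Z^n$ and $\Delta=\Gamma\sqrt{n/\min_j\mu_j}$. If $\alpha$ is admissible, then $a=M^{-1/2}\alpha$ lies in $\Lambda$, has norm at most $\Delta$, and satisfies $a^\top w_t\ge0$. By (3), we obtain $\Phi(w_t-h_t)\le\Phi(w_t)$.

The truncation is a finite sequence of coordinate moves toward zero, each of length at most one. Lemma 2 applies to each of them as well. Therefore

$$\|w_t\|\le\sqrt{\Phi(w_t)}\le\sqrt{\Phi(0)}=(3\Delta)^n\prod_j\sqrt{\mu_j}\le K.$$

This proves the first bound. The second follows from the triangle inequality, since the integrand defining $\psi$ is decreasing. The third follows from $F(z^*)-F(z_T)\le g_T^\top u_T\le G\|u_T\|_\mu$. $\square$

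#### B.2. Proofs of Theorem 2 and Corollary 1

Let $\varepsilon=2^{-\ell}$, $\mathbf 1=(1,1)$ and $v=(2-2\varepsilon,\,2-\varepsilon)$. For a demand vector $z$, put $u=z-42\cdot\mathbf 1$ and $U=u_1+u_2$.

*Step 1: the routing cost.* We claim that

$$C(z)=83+U+9[U]^++3[v^\top u]^+\qquad\text{when }\|u\|_\infty\le14/3.\tag{4}$$

For the lower bound, first consider a routing of any $z\ge0$ without dummy arcs. Every path of pair 2 meets every block, because no connector lowers the block index by more than one.

Every path of pair 1 starts with $H$. Fix $0\le i<\ell$, and let $\mathcal S$ be the set of gates listed before $Z_i$. The path can leave $\mathcal S$ only by entering $Z_i$ or $X_{i+1}$. It can leave $\mathcal S\cup\{X_{i+1}\}$ only by entering $Z_i$ or $Y_{i+1}$. Hence it contains $Z_i$ or both $X_{i+1}$ and $Y_{i+1}$.

Give weight $2^{-i}$ to each gate of $\mathcal B_i$, for $0\le i\le\ell$. Paths of pair 1 have weight at least $2-2\varepsilon$, and paths of pair 2 have weight at least $2-\varepsilon$. The total weighted load is therefore at least

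$$v^\top z=168-126\varepsilon+v^\top u.$$

By their capacities, blocks $\mathcal B_1,\dots,\mathcal B_\ell$ contribute at most $105(1-2\varepsilon)+84\varepsilon=105-126\varepsilon$. So $Z_0$ carries at least $63+v^\top u$. Since $H$ carries $84+U$, the cost is at least the right side of (4).

That expression has slope at most 16 in each coordinate, while dummy flow costs 91. The lower bound thus holds with dummy arcs too.

For the upper bound, set $\xi_\ell=-u_2/2$ and $\xi_i=(\xi_{i+1}-U)/2$ for $1\le i<\ell$. Then $|\xi_i|\le28/3$ and $-\xi_1=(1-2\varepsilon)U+\varepsilon u_2$.

Using forward connectors, pair 1 sends $21+\xi_i$ through $X_i$ and $Y_i$, and the remaining $21+u_1-\xi_i$ through $Z_{i-1}$. These amounts lie in $[7,35]$. The capacity left in $\mathcal B_i$ is

$$105-2(21+\xi_i)-(21+u_1-\xi_{i+1})=z_2\qquad(1\le i<\ell),$$

and the capacity left in $\mathcal B_\ell$ is $84-2(21+\xi_\ell)=z_2$. Pair 2 fills it using backward connectors. Gate $Z_0$ then carries $63+U-\xi_1=63+v^\top u$. This proves (4).

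By (4), $7\cdot\mathbf 1\in\partial C(42,42)$. Since $r_j'(42)=7$, we have $z^*=(42,42)$.

*Step 2: the iterates avoid the kinks.* In this proof, let $w_t=2t(z_t-z^*)$. Then $w_1=7\cdot\mathbf 1$, and $w_{t+1}=w_t+7\cdot\mathbf 1-\sigma_t$ as long as no truncation occurs. We show by induction that, for $t\ge1$,

$$z_t-z^*\in[-4.5,\,3.5]^2,\qquad w_t\in7\cdot\mathbf 1+3\varepsilon\mathbb Z^2.$$

The second property makes $\varepsilon^{-1}\mathbf 1^\top w_t$ and $\varepsilon^{-2}v^\top w_t$ integers congruent to $14\cdot2^\ell$ and $28\cdot4^\ell$ modulo 3. Neither is zero. Hence $C$ is differentiable at $z_t$, and $\sigma_t=\nabla C(z_t)$ for every choice of multipliers.

Let $\alpha_t$ and $\beta_t$ be the indicators of $\mathbf 1^\top w_t>0$ and $v^\top w_t>0$. By (4),

$$w_{t+1}=w_t+(6-9\alpha_t)\mathbf 1-3\beta_tv.\tag{5}$$

The increment lies in $[-9,7]^2\cap3\varepsilon\mathbb Z^2$. So no truncation occurs, and the induction continues. Moreover, $g_0=-91\cdot\mathbf 1$ and $\|g_t\|_\infty\le16$ for $t\ge1$, so we may take $G=91$.

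*Step 3: the drift.* Let $p_t=w_{1,t}+w_{2,t}$ and $q_t=w_{1,t}-w_{2,t}$. Then $p_1=14$, $q_1=0$, and

$$q_{t+1}=q_t+3\varepsilon\beta_t,\qquad v^\top w_t=\big(2-\tfrac32\varepsilon\big)p_t-\tfrac12\varepsilon q_t.\tag{6}$$

Thus $q_t$ is nonnegative and nondecreasing, and $\beta_t=1$ implies $p_t>0$. By (5),

$$p_{t+1}-p_t=\begin{cases}12,&p_t<0,\\-6,&p_t>0,\ \beta_t=0,\\-18+9\varepsilon,&\beta_t=1.\end{cases}\tag{7}$$

In particular, $p_t>-18$ for all $t$.

While $q_t\le15/\varepsilon$, equation (6) shows that $p_t>6$ implies $\beta_t=1$. During this period, any five consecutive iterations include one with $\beta_t=1$. Indeed, $p_t$ is positive after at most two moves. If $\beta_t=0$ at that point, then $0<p_t\le6$. The next value $p_t-6$ is negative, since it cannot be zero. The value after that is $p_t+6>6$.

Since $\beta_1=1$, for every $t\ge2$ we have either $q_t>15/\varepsilon$ or

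$$q_t\ge3\varepsilon\big(1+\lfloor(t-2)/5\rfloor\big)\ge\varepsilon t/2.$$

Consequently,

$$z_{1,t}-z_{2,t}=\frac{q_t}{2t}\ge\frac14\min\Big\{\varepsilon,\frac1{\varepsilon t}\Big\}\qquad(t\ge2).\tag{8}$$

*Step 4: the bounds.* The distance from any vector to $z^*$ is at least the difference of its coordinates divided by $\sqrt2$. Part (a) follows from (8).

For (b), we average (8) and use $q_1=0$. The minimum in (8) has the same value at $t=1$ and $t=2$. Hence, for $T\ge4^\ell$,

$$\|\bar z_T-z^*\|\ge\frac1{12T}\sum_{t=1}^T\min\Big\{\varepsilon,\frac1{\varepsilon t}\Big\}\ge\frac{2^\ell}{12T}\Big(\frac{15}{16}+\ln\frac T{4^\ell}\Big)\ge\frac{\psi(T,2^\ell)}{26}.$$

For (c), equation (4) gives $F(z^*)-F(z)\ge9[U]^+-6U\ge3|U|$, and $U=p_t/(2t)$ at $z_t$. By (7), $|p_t|+|p_{t+1}|\ge6$. Iterations $2i-1$ and $2i$ thus contribute at least $4.5/i$ to the total regret. Summing over $i\le T/2$ proves (c). $\square$

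*Proof of Corollary 1.* The upper bound follows from Theorem 1 and Appendix A, since $\psi$ is nondecreasing in $K$. For the lower bound, let $\ell=\lfloor m/17\rfloor$. If $T\ge4^\ell$, apply Theorem 2(b) to $I_\ell$. Otherwise apply it to $I_{\ell'}$ with $\ell'=\lfloor\log_4T\rfloor$, and note that $\psi(T,2^{\ell'})\ge1/\sqrt T=\psi(T,2^\ell)/2$. $\square$

#### B.3. Proof of Theorem 3

Only the lower bound remains. Alon and Vu (1997) prove that the largest absolute entry of the inverse of an invertible 0/1 matrix of order $N$ can be $N^{(1/2+o(1))N}$. Take such a matrix $D$ of order $n-1$. After permuting its columns, the first row of $D^{-1}$ has an entry of absolute value $\chi=n^{(1/2+o(1))n}$.

Let $D_i$ be row $i$ of $D$, and let $\nu_i\in\{\pm1\}$ be the sign of $(D^{-1})_{1i}$, arbitrary for a zero entry. The vector $\omega=D^{-1}\nu$ satisfies $\nu_iD_i\omega=1$ for all $i$. Since $x_1=\sum_i(D^{-1})_{1i}D_ix$ for every $x$,

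$$\nu_iD_ix\le-\tfrac58\ \text{ for all }i\quad\Longrightarrow\quad\|x\|\ge\tfrac58\chi.\tag{9}$$

*Step 1: the time scales.* Put $B=\chi/2$, $\eta=1/(16n)$ and $P=\lceil B\rceil+8$. Choose an integer $R>(2B+1)\|\omega\|/\eta$.

There are $I=R(n-1)$ phases, grouped into $R$ rounds of $n-1$ consecutive phases. Extend $(D_i,\nu_i)$ periodically to $i\le I$, and let $S_i=\{0\}\cup\{j:D_{ij}=1\}$. Starting from $T_0=1$ and $\tau_1=1/100$, define

$$T_i'=T_{i-1}+P\lceil1/\tau_i\rceil,\qquad \delta_i=\frac1{4(n+1)T_i'},$$

$$T_i=T_i'+\lceil nB/\delta_i\rceil,\qquad \tau_{i+1}=\min\Big\{\frac{\tau_i}{12},\frac\eta{8IT_i}\Big\}.$$

Phase $i$ consists of the iterations $T_{i-1}\le t<T_i$. With $\epsilon_i=2\tau_{i+1}$, we have $\sum_{i'>i}\tau_{i'}\le\epsilon_i\le\tau_i/6$.

*Step 2: the instance.* The nodes are an origin $o$, a hub $h$, nodes $0,\dots,n-1$, and a node $0'$. Pair $0$ has destination $0'$, and pair $j\ge1$ has destination $j$.

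The *lanes* are $oh$, $00'$, and $hj$ and $oj$ for each $j$. Let $V=10n$. Each lane has capacity $3nV$ and a nominal flow: $nV$ on $oh$, $2V$ on $00'$, and $V$ on the others. Let $\xi$ denote flow minus nominal flow.

Lane $00'$ costs $10[\xi]^+$. Lanes $oh$ and $hj$ have unit cost 1, and lanes $oj$ have unit cost 2. For each phase $i$, add the permanent surcharges

$$\tau_i[\nu_i\xi-\delta_i]^+\ \text{ on }oh\text{ and on }oj\ (j\in S_i),\qquad \tau_i[-\nu_i\xi-\delta_i]^+\ \text{ on }hj\ (j\notin S_i).$$

The surcharge slopes on a lane total less than $0.02$ in absolute value. Each lane cost is therefore convex, nondecreasing and piecewise linear. Up to an additive constant, it is realized by finitely many parallel arcs.

Let $z^\circ=(2V,\dots,2V)$ and $s^\circ=(6,2,\dots,2)$. The revenues are

$$r_j(z)=(2V+s_j^\circ+\zeta_j)z-z^2/2,$$

where $\zeta$ is chosen below with $\|\zeta\|_\infty\le\eta/(2T_I)$. Demand is linear and $\mu_j=1$.

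*Step 3: the marginal costs.* Suppose $u=z-z^\circ$ has $\|u\|_\infty<8$, and take a cheapest routing without dummy arcs. Decompose $\xi$ into paths and cycles that agree with it in sign. Deleting the cycles leaves the linear cost unchanged and increases no surcharge. We may thus assume that $|\xi|\le\|u\|_1<V$ on every lane.

All lane flows are then strictly between zero and capacity. The optimality conditions give subgradients $\gamma$ of the total lane surcharges such that

$$\gamma_{oj}=\gamma_{oh}+\gamma_{hj}\qquad\text{for all }j.\tag{10}$$

The corresponding marginal costs are below $13<2V$, so this routing stays optimal when dummy arcs are allowed. Where $C$ is differentiable, its partial derivatives are $2+\gamma_{oj}$, plus 10 when $j=0$ and $u_0>0$.

Put $w_t=t(z_t-z^\circ)$. Algorithm 1 gives $w_{t+1}=w_t+s^\circ+\zeta-\sigma_t$. By induction, all increments and all $z_t-z^\circ$ lie in $[-7,7]^n$, and no truncation occurs. Taking $g_0$ into account, we may use $G=(20n+7)\sqrt n$.

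In this region $C$ is piecewise linear and independent of $\zeta$. If it is differentiable at $z_1,\dots,z_{t-1}$, then $z_t-\zeta$ lies in a finite set independent of $\zeta$. We can therefore choose $\zeta$ outside finitely many hyperplanes so that $C$ is differentiable at $z_1,\dots,z_{T_I}$.

We claim that $\|w_t\|>B$ for some $t\le T_I$. Suppose not.

*Step 4: coordinate 0 oscillates.* The value $w_{0,t}$ is nonzero for $1\le t\le T_I$. Up to an error of $0.1$, it rises by 4 when negative and falls by 6 when positive.

From any starting time, it crosses zero upward within $B/3+3$ steps, landing in $(0,4.1)$. The next value is below $-1$. If the landing value is below 1, the next two values are negative and the third exceeds 1. Hence any $P$ consecutive iterations include one with $w_{0,t}\ge1$ and one with $w_{0,t}\le-1$.

*Step 5: phase $i$ acts along row $i$.* Let $t$ be in phase $i$, and put $u=z_t-z^\circ$. For $i'<i$ we have $\|u\|_1\le nB/T_{i'}<\delta_{i'}$, so earlier surcharges have slope zero. Later surcharges contribute at most $\epsilon_i$ in absolute value on each lane.

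Let $\nu_i\theta_t$, with $0\le\theta_t\le\tau_i$, be the contribution of surcharge $i$ to $\gamma_{oh}$. Surcharge $i$ is absent from $hj$ for $j\in S_i$ and from $oj$ for $j\notin S_i$. By (10),

$$|\gamma_{oj}-\nu_i\theta_t|\le2\epsilon_i\quad(j\in S_i),\qquad|\gamma_{oj}|\le\epsilon_i\quad(j\notin S_i).$$

Let $\hat w_t$ be $w_t$ without coordinate 0. It follows that

$$\hat w_{t+1}=\hat w_t-\theta_t\nu_iD_i^\top+e_t,\qquad\sum_{1\le t<T_I}\|e_t\|_\infty\le\sum_{i=1}^I2\epsilon_iT_i+T_I\|\zeta\|_\infty\le\eta.\tag{11}$$

Flow conservation gives

$$\sum_{j\in S_i}u_j=\xi_{oh}+\sum_{j\in S_i}\xi_{oj}-\sum_{j\notin S_i}\xi_{hj}.$$

If $\nu_i$ times this sum exceeds $(n+1)\delta_i$, then surcharge $i$ has its full slope on one of these $n+1$ lanes. Equation (10) then gives $\theta_t\ge\tau_i-3\epsilon_i$. Thus

$$\nu_i\sum_{j\in S_i}u_j>(n+1)\delta_i\quad\Longrightarrow\quad\theta_t\ge\tau_i/2.\tag{12}$$

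*Step 6: a round with little movement.* Take the inner product of (11) with $\omega$ and sum over $t$. This gives

$$\sum_t\theta_t\le(2B+1)\|\omega\|<R\eta.$$

So in some round the $\theta_t$ total less than $\eta$. Let $t_0$ be its first iteration. By (11), $\|\hat w_t-\hat w_{t_0}\|_\infty\le2\eta$ throughout that round.

Consider a phase $i$ of this round. Split its iterations before $T_i'$ into $\lceil1/\tau_i\rceil$ intervals of length $P$. In at least one interval the premise of (12) never holds, since otherwise the $\theta_t$ would total at least $1/2$. Throughout that interval,

$$\nu_i(w_{0,t}+D_i\hat w_t)\le t(n+1)\delta_i\le\tfrac14.$$

By Step 4, the interval contains a $t$ with $\nu_iw_{0,t}\ge1$, and then $\nu_iD_i\hat w_t\le-3/4$. Hence

$$\nu_iD_i\hat w_{t_0}\le-\tfrac34+2n\eta=-\tfrac58.$$

This holds for every row of $D$. By (9), $\|w_{t_0}\|\ge5\chi/8>B$, a contradiction. The claim follows.

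Finally, $s^\circ\in\partial C(z^\circ)$, so $z^\circ$ is optimal when $\zeta=0$. Strong concavity gives $\|z^*-z^\circ\|\le\|\zeta\|\le1/T_I$. At the iteration supplied by the claim, $t\|z_t-z^*\|\ge B-1$. Therefore

$$K_n\ge\frac{\chi/2-1}{(20n+7)\sqrt n}=n^{(1/2+o(1))n}.\qquad\square$$

#### B.4. Proof of Proposition 1

We show by induction that, for $t\le T$, both arcs carry equal flow, with total $z_t=t/(t+1)$ for even $t$ and $z_t=(t+1)/t$ for odd $t$. This holds at $t=0$.

For even $t$, the marginal revenue $1/(t+1)$ exceeds both costs. The subproblem fills both arcs, giving $z_{t+1}=(t+2)/(t+1)$. For odd $t$, the marginal revenue is negative. The subproblem returns zero flow, giving $z_{t+1}=(t+1)/(t+2)$.

At time $T$, the costly arc therefore carries at least $1/3$. Revenue never exceeds $1/2$, which is the optimal profit. $\square$

### C. Lemmas

**Lemma 1.** *Let $\sigma$ and $\sigma'$ be the restrictions to the demand rows of optimal dual solutions of (2) at $z$ and $z'$. Then $\sigma-\sigma'$ is a nonnegative combination of vectors $\alpha\in\mathbb Z^n$ with $\|\alpha\|_\infty\le\Gamma$ and $\alpha^\top(z-z')\ge0$.*

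*Proof of Lemma 1.* Let $(x,\lambda)$ and $(x',\lambda')$ be the optimal primal-dual pairs. Their reduced costs are $d=c-A^\top\lambda\ge0$ and $d'=c-A^\top\lambda'\ge0$. For every column $i$, complementary slackness gives

$$\big(A^\top(\lambda-\lambda')\big)_i\,(x_i-x_i')=d_i'x_i+d_ix_i'\ge0.\tag{13}$$

An *elementary vector* of a subspace is a nonzero vector of minimal support. By Rockafellar (1969), every vector $f$ in a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $f$. Apply this to $(\lambda-\lambda',A^\top(\lambda-\lambda'))$ in the row space of $[\,I\ \ A\,]$.

By Cramer's rule, each summand is a positive multiple of a vector $(\pi,A^\top\pi)$ whose entries are, up to sign, maximal minors of $[\,I\ \ A\,]$ or zero. These are integers of absolute value at most $\Gamma$.

Sign agreement and (13) give $(A^\top\pi)_i(x_i-x_i')\ge0$ for all $i$. Let $\alpha$ be the restriction of $\pi$ to the demand rows. Summing over $i$, we get

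$$0\le\pi^\top A(x-x')=\pi^\top(b(z)-b(z'))=\alpha^\top(z-z').$$

Restricting the decomposition to the demand rows proves the lemma. $\square$

**Lemma 2.** *Let $\Lambda\subset\mathbb R^n$ be a lattice, and suppose that $\mathcal A=\{a\in\Lambda:\|a\|\le\Delta\}$ spans $\mathbb R^n$. There is a function $\Phi$ with $\Phi(w)\ge\|w\|^2$ and $\sqrt{\Phi(0)}=(3\Delta)^n/\det\Lambda$ that has the following property. If $\|h\|\le1$ and $h$ is a nonnegative combination of vectors $a\in\mathcal A$ with $a^\top w\ge0$, then $\Phi(w-h)\le\Phi(w)$.*

*Proof of Lemma 2.* Let $L$ range over the finitely many subspaces spanned by subsets of $\mathcal A$. Let $Q_L$ be the orthogonal projection onto $L^\perp$. Define

$$\rho_L=\frac{(3\Delta)^{\dim L}}{\det(\Lambda\cap L)},\qquad\Phi(w)=\max_L\big(\|Q_Lw\|^2+\rho_L^2\big),$$

with $\rho_{\{0\}}=1$.

Suppose $a\in\mathcal A\setminus L$ and $L'=L+\mathbb Ra$. The lattice $\Lambda\cap L'$ contains $(\Lambda\cap L)+\mathbb Za$, so $\det(\Lambda\cap L')\le\det(\Lambda\cap L)\,\|Q_La\|$. Hence

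$$\rho_{L'}\ge\frac{3\Delta\rho_L}{\|Q_La\|}\ge3\rho_L.\tag{14}$$

It follows that $1\le\rho_L\le\rho_{\mathbb R^n}$, which gives the value of $\Phi(0)$. The term $L=\{0\}$ gives $\Phi(w)\ge\|w\|^2$.

Let $w'=w-h$, and let $L$ attain the maximum at $w'$. Comparing $L$ with $\{0\}$ shows that $\|w'-Q_Lw'\|\le\rho_L$. For $a\in\mathcal A$ with $a^\top w\ge0$, we therefore have

$$a^\top Q_Lw'=a^\top w-a^\top h-a^\top(w'-Q_Lw')\ge-\Delta-\Delta\rho_L\ge-2\Delta\rho_L.\tag{15}$$

If $a\in L$, then $a^\top Q_Lw'=0$. Otherwise, comparing $L$ with $L'=L+\mathbb Ra$ gives

$$\frac{(a^\top Q_Lw')^2}{\|Q_La\|^2}=\|Q_Lw'\|^2-\|Q_{L'}w'\|^2\ge\rho_{L'}^2-\rho_L^2\ge\tfrac89\rho_{L'}^2.$$

By (14), $|a^\top Q_Lw'|\ge\sqrt8\,\Delta\rho_L$. Together with (15), this forces $a^\top Q_Lw'>0$.

Thus $h^\top Q_Lw'\ge0$, and so $\|Q_Lw\|^2=\|Q_Lw'+Q_Lh\|^2\ge\|Q_Lw'\|^2$. Adding $\rho_L^2$ gives $\Phi(w)\ge\Phi(w')$. $\square$

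## References

Alon N, Vu VH (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A* 79(1):133–160.

Bach F (2015) Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* 25(1):115–129.

Block HD, Levin SA (1970) On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society* 26(2):229–235.

Bubeck S (2015) Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning* 8(3-4):231–357.

Bumpensanti P, Savelsbergh M, Wang H (n.d.) Integrated pricing and routing on a network. Manuscript, Georgia Institute of Technology.

Cole R, Hertrich C, Tao Y, Végh LA (2023) A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

Cook W, Gerards AMH, Schrijver A, Tardos É (1986) Sensitivity theorems in integer linear programming. *Mathematical Programming* 34:251–264.

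Czerwiński W, Dadush D, Ergen E, Ghosh A, Lasota S, Orlikowski Ł (2026) Greedy vector balancing. arXiv:2606.17991.

Gelfand A, Chen Y, van der Maaten L, Welling M (2010) On herding and the perceptron cycling theorem. *Advances in Neural Information Processing Systems* 23.

Harks T (2026) Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.

Harks T, Prochno J (2026) High-dimensional geometry and smoothed complexity of Frank-Wolfe dynamics. arXiv:2612.49211.

Harvey NJA, Liaw C, Plan Y, Randhawa S (2019) Tight analyses for non-smooth stochastic gradient descent. *Proceedings of the 32nd Conference on Learning Theory*.

Hochbaum DS, Shanthikumar JG (1990) Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37(4):843–862.

Itai A (1978) Two-commodity flow. *Journal of the ACM* 25(4):596–611.

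Rakhlin A, Shamir O, Sridharan K (2012) Making gradient descent optimal for strongly convex stochastic optimization. *Proceedings of the 29th International Conference on Machine Learning*.

Rockafellar RT (1969) The elementary vectors of a subspace of $R^N$. *Combinatorial Mathematics and Its Applications*, 104–127 (University of North Carolina Press).
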